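\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Less}{\ensuremath{L^{\mathrm{ess}}}}
\newcommand{\SLeq}{\ensuremath{SL^{\lambda}_{=}}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Vals}{\mathit{Vals}}
\newcommand{\mem}{\mathit{mem}}
\newcommand{\out}{\mathit{out}}
\newcommand{\val}{\mathit{val}}
\newcommand{\pred}{\mathit{pred}}

\begin{document}
\title{Using Short Lookahead to Learn Register Automata with Polynomially Many Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learning Register Automata with Short Lookahead}
\institute{}
\maketitle

\begin{abstract}
Register automata model how the behavior of a system depends on the data it
receives. The recent \SLeq{} algorithm learns them with finitely many queries,
but its worst case is exponential, even for very simple languages.
We present \Less, an algorithm that learns every data language of finite index
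with an explicit polynomial bound whose degree depends on a single parameter,
the \emph{lookahead}. This is the number of further symbols needed to see that
a comparison is necessary. The lookahead need not be known, and it is zero for
queues, stacks, sets and caches of every capacity. We prove that a degree linear
in the lookahead cannot be avoided with hypotheses of polynomial size.
We also show that the automata of \SLeq{} are in general not minimal, contrary
to what is stated for them. Our result is minimal in locations, transitions and
registers among automata that do not copy values. When the outcomes of
comparisons are observable, we obtain the fewest locations among all register
automata.
\end{abstract}

\section{Introduction}

\emph{Active automata learning}~\cite{Angluin87} builds a model of a black-box
system from two kinds of questions. A \emph{membership query} (MQ) is a test of
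one input word. An \emph{equivalence query} (EQ) submits a hypothesis and is
answered by \emph{yes} or by a misclassified word. If inputs carry identifiers or
other data, a suitable model is the \emph{register automaton} (RA), which stores
data values and compares them with later ones.

The expensive part of RA learning is to find out which values of a test prefix
must be repeated in a test suffix. For an RA with $n$ locations, $t$ transitions
and $r$ registers, and counterexamples of length $m$, the bound given for the
$SL^\lambda$ algorithm is $O(t)$ EQs and $O(t^2n^r+tmn\,m^m)$
MQs~\cite{Dierl24}. Fiter\u{a}u-Bro\c{s}tean, Jonsson, Sagonas and
T{\aa}quist~\cite{FJST26} save many tests in practice with their algorithm \SLeq.
Their main theorem states that it infers an RA with a minimal number of
locations for every data language of finite index, using finitely many queries.
Its worst case remains that of $SL^\lambda$.

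This paper strengthens that theorem in both respects, cost and minimality.
Our algorithm \Less{} (Section~\ref{sec:alg}) learns every language of finite
index with at most
\[
 \hat n+h \ \text{ EQs}\qquad\text{and}\qquad
 6\bigl(|\Sigma|\,(2\hat n(r+1)^2+m+h+1)\bigr)^{h+4}\ \text{ MQs}
\]
(Theorem~\ref{thm:main}). Here $\Sigma$ is the set of actions and $h$ is the
lookahead of the language. The number $\hat n$ is at most the number of
locations of any RA for the language that copies no values and orders its
guards by how recently their values occurred. The numbers of locations and
registers and the length of counterexamples have thus left the exponent.
The exponent must grow linearly with $h$ (Theorem~\ref{thm:lower}).

The minimality claim of~\cite{FJST26} needs a correction. There are languages
with a three-location RA on which \SLeq{} returns arbitrarily many locations,
because it never copies a value (Proposition~\ref{prop:gap}). We obtain
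minimality among copy-free RAs for all languages of finite index. For
\emph{observable} languages, which include these examples, we obtain the fewest
locations among all RAs (Theorem~\ref{thm:obs}).

\medskip\noindent\textbf{Related Work.}
Keeping only the equalities that matter is the idea behind the succinct
canonical automata of Cassel et al.~\cite{CHJMS15} and the tree queries of
$SL^*$~\cite{CHJS16}. Our least decision trees and the minimality among
copy-free RAs adapt that theory to automata whose guards must never overlap.
What is new is that tree queries of small depth suffice to carry long suffixes
from one prefix to another.

Learners for nominal automata~\cite{MSSKS17,Zhou24,Fujinami26} have bounds that
are not polynomial in the number of registers. Balachander et
al.~\cite{BFGT25} learn RAs with a fixed permutation policy, including those
of~\cite{BLP10}, in polynomial time, with an additional oracle for memorable
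values. All these models record the equalities between stored values, so their
size is already superexponential for a queue. Grey-box learning extracts
comparisons from program code~\cite{Garhewal20}, and Tomte runs lookahead traces
to find memorable values~\cite{Aarts15}. For finite state machines, Kruger et
al.~\cite{KGV23} exploit short separating sequences. Our parameter bounds
neither the suffixes that separate locations nor those that reveal registers.

We borrow several techniques. Learning over a symbolic alphabet is used for
session automata~\cite{BHLM14}, and our counterexample analysis follows Rivest
and Schapire~\cite{RS93}. The automaton of Theorem~\ref{thm:obs} is in the
spirit of canonical bimachines~\cite{RS91} and of the Myhill--Nerode theorem of
Vaandrager and Midya~\cite{VM22}, who also note that $SL^*$ builds only
injective assignments. The lower bound uses an adversary in the style
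of~\cite{Angluin90}.

\section{Main Ideas}

Consider the legal traces of a queue of capacity $k$, with operations
$\mathsf{push}(d)$ and $\mathsf{pop}(d)$. Seeing that the last element of a full
queue is remembered takes $k$ pops. To use this suffix after another prefix, a
learner must decide which $k$ values to pop.

These decisions can be made one at a time. After any prefix, tests of length
one show which value the next pop is compared with. We call that value
\emph{essential}. The long suffix then becomes the instruction ``pop the
essential value, $k$ times'', which can be carried out after every prefix by $k$
short searches. In other systems the effect of a comparison appears only after
some more symbols, and the searches must look that far ahead. Their depth is the
only source of exponential cost.

Two difficulties remain. A step may have several essential values, so an
instruction must say which one it means. We number them in the order of their
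last occurrence. Also, instructions generate only words in which every repeated
value is essential. We must prove that a hypothesis that is right on these words
is right on all words, for instance when one value is pushed twice. This follows
from the existence of a decision tree that makes only essential comparisons.

\section{Main Concepts}

We fix a finite set $\Sigma$ of actions and take $\mathbb N$ as the set of data
values. A \emph{word} is a sequence of symbols $\alpha(d)$ with
$\alpha\in\Sigma$ and $d\in\mathbb N$. The values in a word $u$ form the set
$\Vals(u)$, and all other values are \emph{fresh} for $u$. A \emph{data
language} $\Lang$ gives each word a \emph{sign}, $+$ or $-$, and is invariant
under permutations of $\mathbb N$.

For a permutation $\sigma$, write $u\simeq_\sigma u'$ if
$\Lang(uv)=\Lang(u'\sigma(v))$ for all $v$, and $u\simeq u'$ if this holds for
some $\sigma$. The language has \emph{finite index} if $\simeq$ has finitely many
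classes. This is the condition of~\cite{FJST26}, stated without decision trees,
and we assume it throughout.

By the existence of least supports~\cite{BKL14}, there is a least finite set
$\mem(u)$ such that $u\simeq_\sigma u$ for every $\sigma$ that fixes it
pointwise. It satisfies $\mem(u)\subseteq\Vals(u)$ and
$\mem(u\alpha(d))\subseteq\mem(u)\cup\{d\}$. If $u\simeq_\sigma u'$, then
$\sigma(\mem(u))=\mem(u')$, and $\sigma$ can be replaced by any permutation that
agrees with it on $\mem(u)$.

\medskip\noindent\textbf{Register Automata.}
An \emph{automaton} has finitely many locations, each with a sign and a finite
set of registers. The initial location has no registers. For each location and
action there is a \emph{list} $y_1,\dots,y_k$ of distinct registers, an
\emph{equality transition} with guard $p=y_i$ for each $i$, and an
\emph{else-transition} with guard $\bigwedge_i p\ne y_i$, where $p$ is the input
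value. A transition assigns to each register of its target either a register of
its source or $p$. On an equality transition we write $y_i$ instead of $p$.
The automaton is \emph{copy-free} if all assignments are then injective.

A \emph{state} is a location with values for its registers. An \emph{overlap} is
a run from the initial state to a state in which two registers of one list hold
the same value. An \emph{RA} is an automaton without overlaps. Each word then has
exactly one run, whose last location gives its sign. Up to unreachable locations
and the way else-guards are written, these are the deterministic RAs
of~\cite{FJST26}, with the sink made explicit.

\medskip\noindent\textbf{Decision Trees.}
A \emph{tree} of depth $0$ is a sign. A tree of depth $j+1$ consists of a sign
and, for each action, a list of terms, a subtree for each term, and an
else-subtree that binds a new variable. The subtrees have depth $j$. A
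\emph{term} is a data value or a variable bound higher up. The \emph{successor}
on $\alpha(d)$ is the subtree of $d$ if $d$ is listed for $\alpha$. Otherwise it
is the else-subtree with $d$ substituted for its variable.

A tree is \emph{deterministic} if no list at its root has a repetition and all
its successors are deterministic. A deterministic tree $T$ of depth $j$ gives a
sign $T(v)$ to every word $v$ of length at most $j$. It \emph{fits} $u$ if
$T(v)=\Lang(uv)$ for all these $v$.

\begin{definition}[Lookahead]
Let $E_j(u,\alpha)$ be the set of values listed for $\alpha$ at the root of every
tree of depth $j+1$ that fits $u$. The values in
$E(u,\alpha)=\bigcup_jE_j(u,\alpha)$ are \emph{essential}. A word is
\emph{reduced} if, for each of its prefixes $u\alpha(d)$, the value $d$ is fresh
for $u$ or lies in $E(u,\alpha)$. The \emph{lookahead} of $\Lang$ is the least
$h$ such that $E_h(u,\alpha)=E(u,\alpha)$ for all reduced $u$ and all $\alpha$.
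\end{definition}

The lookahead is always finite (Lemma~\ref{lem:basic}). A \emph{tree query} with
\emph{horizon} $j$ tests all words $uv$ with $|v|\le j+1$, up to renaming of fresh
values. The sets $E_j(u,\alpha)$ can be computed from its answers
(Lemma~\ref{lem:least}).

\medskip\noindent\textbf{Equivalence.}
Let $n$ be the number of $\simeq$-classes of reduced words, and let $r$ be the
largest size of $\mem(u)$ for reduced $u$. We will see that the smallest
copy-free RA has $n$ locations and at most $r$ registers in each.

We sort each set $E_j(u,\alpha)$ by last occurrence in $u$, and refine $\simeq$
accordingly. Two values of $\mem(u)$ are \emph{rivals} in $u$ if both lie in
$E(uv,\alpha)$ for some $\alpha$ and some $v$ that contains neither.

\begin{definition}[Sorted index]
Write $u\cong_\sigma u'$ if $u\simeq_\sigma u'$ and, for any rivals $d,e$ in $u$,
the last occurrences of $d,e$ in $u$ are in the same order as those of
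$\sigma(d),\sigma(e)$ in $u'$. The \emph{sorted index} $\hat n$ is the number of
$\cong$-classes of reduced words.
\end{definition}

There are at most $r!$ orders on $\mem(u)$, so $n\le\hat n\le n\cdot r!$. If some
RA for $\Lang$ has at most one equality guard per location and action, then there
are no rivals and $\hat n=n$. Moreover, $\hat n$ is at most the number of
locations of any copy-free RA for $\Lang$ whose lists are always sorted by last
occurrence (Lemma~\ref{lem:inv}). The canonical automaton of~\cite{BLP10} is one
such RA.

\section{The \Less{} Learning Algorithm}\label{sec:alg}

The algorithm fills a table until it is closed, builds a hypothesis, and analyzes
a run on which the hypothesis fails. Each analysis yields a new location or shows
that the horizon is too small.

\subsection{Data Structures}

A \emph{move} extends a word $u$ by one symbol. The \emph{fresh move}
$(\alpha,0)$ appends $\alpha(f)$, where $f$ is the least fresh value. The move
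$(\alpha,j,i)$ appends $\alpha(d)$, where $d$ is the $i$th entry of the sorted
list $E_j(u,\alpha)$. It is undefined if that list is too short. We write
$u\cdot\rho$ for the result of a sequence $\rho$ of moves.

An \emph{experiment} is a pair $(\rho,j)$. Its \emph{outcome} $\out(u,\rho,j)$ is
$\bot$ if $u\cdot\rho$ is undefined. Otherwise it consists of the sign of
$u\cdot\rho$ and the sorted lists $E_j(u\cdot\rho,\alpha)$ for all $\alpha$, where
a fresh value introduced by the $i$th move is replaced by the placeholder $p_i$.
An outcome costs at most $|\rho|+1$ tree queries.

The algorithm keeps a horizon $j$, a set $S$ of \emph{short prefixes} and a
sequence $Z$ of experiments. Let $\val(u)$ be the sequence of distinct data values
in the outcomes of $Z$ on $u$, in order of first appearance. The \emph{row} of $u$
is the sequence of these outcomes, with each data value replaced by its position
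in $\val(u)$. The \emph{extensions} of $u$ are the words $u\cdot a$, where $a$ is
a fresh move or a defined move with the current horizon.

\subsection{The Core Algorithm}

Initially $j=0$, $S=\{\epsilon\}$, and $Z$ contains only $(\epsilon,j)$. The
algorithm repeats the following steps.
\begin{enumerate}
\item Apply the two rules below until neither applies.

\emph{Location closedness.} If an extension of a short prefix has a row that no
short prefix has, add it to $S$.

\emph{Register closedness.} Let $u\cdot a$ be an extension of $u\in S$, and let
$(\rho,i)$ be in $Z$. If $\out(u\cdot a,\rho,i)$ contains a value of $u$ that is
not in $\val(u)$, append $(a\rho,i)$ to $Z$.
\item Build the hypothesis $\mathcal H$.
\item If $\mathcal H$ has an overlap, find a short one
(Lemma~\ref{lem:overlap}) and analyze it. Otherwise ask an EQ. Stop if the answer
is \emph{yes}, and else analyze the run of the counterexample.
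\end{enumerate}
An optional \emph{final step} asks no queries. It replaces $\mathcal H$ by an
equivalent copy-free RA with the least total number of locations, transitions and
registers. Exhaustive search suffices: overlaps and equivalence are decidable,
since there are finitely many states, and pairs of states, up to renaming.

\subsection{Hypothesis Construction}

The locations of $\mathcal H$ are the short prefixes, and $\epsilon$ is initial.
Location $u$ has sign $\Lang(u)$ and one register for each entry of $\val(u)$. Its
list for $\alpha$ consists of the registers for the sorted list $E_j(u,\alpha)$.
They exist because $(\epsilon,j)$ is in $Z$. The transitions leaving $u$ thus
correspond to its extensions, and we name them by their moves.

The transition $a$ leads to the short prefix $u'$ with the same row as
$u\cdot a$. It assigns to the $i$th register of $u'$ the register of $u$ for the
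$i$th entry of $\val(u\cdot a)$, or $p$ if that entry is the fresh value
introduced by $a$. Register closedness makes this possible. So $\mathcal H$ is
copy-free, and on the last symbol of $u\cdot a$ it makes the step
\begin{equation}\label{eq:step}
 \langle u,\val(u)\rangle\longrightarrow\langle u',\val(u\cdot a)\rangle .
\end{equation}

\subsection{Counterexample Analysis}

For a path $\rho$ of $\mathcal H$ starting in $u$, the \emph{prediction}
$\pred(u,\rho)$ is obtained by following $\rho$ from $\langle u,\val(u)\rangle$,
with input $p_i$ if the $i$th move is fresh. It consists of the final sign and the
contents of the final lists. Let $\rho$ be the path of the run to be analyzed.
\begin{description}
\item[New Horizon.] If $\pred(\epsilon,\rho')=\out(\epsilon,\rho',j)$ for all
prefixes $\rho'$ of $\rho$, increase $j$ by one and append the new $(\epsilon,j)$
to $Z$.
\item[New Location.] Otherwise take a prefix $a_1\cdots a_k$ on which they
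differ. Let $u_0,\dots,u_k$ be its locations and let $\rho_i=a_{i+1}\cdots a_k$.
Call $i$ \emph{good} if $\pred(u_i,\rho_i)=\out(u_i,\rho_i,j)$. Then $k$ is good
and $0$ is not. Find $i$ such that $i+1$ is good and $i$ is not, and append
$(\rho_{i+1},j)$ to $Z$.
\end{description}

\section{Correctness and Complexity}

We now state the results, whose proofs are in the appendices. Let $m$ be the
length of the longest counterexample. The algorithm is given only $\Sigma$.

\begin{theorem}[Correctness and complexity]\label{thm:main}
Let $\Lang$ be a data language of finite index with lookahead $h$, and let
$s=2\hat n(r+1)^2+m+h+1$.
\begin{enumerate}
\item[(i)] \Less{} infers a copy-free RA for $\Lang$ with at most $\hat n+h$ EQs
and $6(|\Sigma|s)^{h+4}$ MQs, in time $(|\Sigma|s)^{O(h+1)}$. Each submitted
hypothesis is an RA with at most $\hat n$ locations and at most $r$ registers per
location.
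\item[(ii)] After the final step, the result has $n$ locations. It has the fewest
locations, the fewest transitions and the fewest registers of all copy-free RAs
for $\Lang$. If $\hat n=n$, this holds without the final step.
\end{enumerate}
\end{theorem}

The time bound does not cover the final step. The restriction to copy-free RAs
matters, and it is missing from Theorem~1 of~\cite{FJST26}, whose Definition~1
allows copying. Let $B_k$ be the number of partitions of a $k$-element set.

\begin{proposition}\label{prop:gap}
For every $k\ge3$ there is a language over five actions that has an RA with three
locations, and on which any correct hypothesis of \SLeq{} has at least $B_k$
locations.
\end{proposition}

The restriction can be lifted if the outcome of every comparison can be observed.
The \emph{$0$-view} of a location is its sign. Its \emph{$(c+1)$-view} consists of
its sign and, for each action, the $c$-view of the target of the else-transition
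and the set of $c$-views of all targets. A language is \emph{$c$-observable} if it
has an RA in which any two transitions with the same source and action have
targets with different $c$-views. This RA may copy values. The languages of
Proposition~\ref{prop:gap} are $0$-observable.

\begin{theorem}[Observable languages]\label{thm:obs}
Let $\Lang$ be $c$-observable. Then $h\le c$, and the following hold.
\begin{enumerate}
\item[(i)] If \Less{} starts with horizon $c$ and sorts essential values by the
$c$-views to which they lead, then Theorem~\ref{thm:main} holds with $n$ in place
of $\hat n$ and $c$ in place of $h$.
\item[(ii)] Without further queries, one can compute an RA that has the fewest
locations of all RAs for $\Lang$, whatever their number of registers.
\end{enumerate}
\end{theorem}

Finally, the degree in these bounds is optimal up to a constant factor.

\begin{theorem}[Lower bound]\label{thm:lower}
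For every $c\ge0$ and every prime $q$ there is a family of $c$-observable
languages over two actions, with $\hat n,r\le(c+3)(q+1)$, such that the following
holds. Every deterministic learner whose hypotheses are RAs with fewer than
$2^{q/(c+2)}$ locations, and fewer than that many registers per location, needs
at least $q^{c+1}$ queries in the worst case to obtain the answer \emph{yes}.
Counterexamples of length at most $(c+3)(q+1)$ suffice to force this.
\end{theorem}

\section{Evaluation}

We have not implemented \Less, so the comparisons below are analytical.

\medskip\noindent\textbf{(1) Containers.}
The legal traces of a queue, a stack, a set (insert, remove) or a
least-recently-used cache (hit, miss) of capacity $k$ have a copy-free RA with
one location per size and a sink. Its lists can be kept sorted by last
occurrence. Each equality transition leads to the opposite sign from its
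else-transition. Hence $h=0$, $r\le k$ and $\hat n\le k+2$, and \Less{} runs in
time polynomial in $k$ and $m$ with at most $k+2$ EQs. The bound of~\cite{Dierl24}
contains $k^k$ and $m^m$ here. For the queue and the stack, $\simeq$ has at least
$B_k$ classes, so the models learned in~\cite{MSSKS17,Zhou24,Fujinami26,BFGT25}
have at least that size.

\medskip\noindent\textbf{(2) Long counterexamples.}
Take the words over $\{\mathsf a,\mathsf b\}$ with at least two $\mathsf b$'s, and
answer the first EQ by $\mathsf b(0)\mathsf b(0)\mathsf a(0)^k$. The restrictions
specified in~\cite[Appendix~B]{FJST26} let each parameter of the last $k$ symbols
be fresh or equal to any earlier one. The analysis therefore makes at least $B_k$
tests. Here $\hat n=3$ and $r=h=0$, so \Less{} makes polynomially many.

\medskip\noindent\textbf{(3) Palindromes.}
For the running example of~\cite{FJST26}, the palindromes of length at most $k$,
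the lookahead grows linearly with $k$. We claim no gain for such languages. One
can alternate the queries of \Less{} with those of any other learner, at the cost
of a factor of two over the better one.

\section{Conclusion}

For every fixed lookahead, data languages of finite index can be learned from MQs
and EQs in time polynomial in $\hat n$, $r$, $m$ and $|\Sigma|$. For observable
languages, the size of the smallest copy-free RA replaces $\hat n$, and an RA with
the fewest locations can be computed. We leave open whether such an RA can be
computed for every language of finite index, and whether observable languages can
be learned in time polynomial in the size of their smallest RA with copying.

\appendix

\section{Essential Values in Detail}

This appendix shows that essential values can be computed, and that comparing
with them is enough. We start with what follows directly from the definition.

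\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $u\simeq_\sigma u'$, then $\sigma(E_j(u,\alpha))=E_j(u',\alpha)$.
Also $E_j(u,\alpha)\subseteq E_{j+1}(u,\alpha)\subseteq\mem(u)$, and the lookahead
is finite.
\item[(b)] After reading $u$, the list for $\alpha$ in any RA for $\Lang$ holds
all values of $E(u,\alpha)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A tree $T$ fits $u$ iff $\sigma(T)$ fits $u'$, which gives the first claim.
Truncating a fitting tree gives $E_j\subseteq E_{j+1}$. There is a fitting tree
that lists, at each node, the values of $u$ and all bound variables. So
$E_j(u,\alpha)\subseteq\Vals(u)$. If $d\notin\mem(u)$, then exchanging $d$ with a
fresh value preserves $E_j(u,\alpha)$ by the first claim, so
$d\notin E_j(u,\alpha)$. Each chain $E_0\subseteq E_1\subseteq\cdots$ thus
stabilizes, at an index that depends only on $\alpha$ and the class of $u$.

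(b) Unfolding the RA from its current state gives a fitting tree of any depth.
\qed
\end{proof}

For any map $\eta:\mathbb N\to\mathbb N$, let $\eta(T)$ be the tree $T$ with $\eta$
applied to its data values. Two distinct data values \emph{meet} in $T$ if they
occur in the same list of some node.

\begin{lemma}\label{lem:meet}
Let $T$ be deterministic. Then $\eta(T)$ is deterministic iff
$\eta(d)\ne\eta(e)$ whenever $d$ and $e$ meet in $T$.
\end{lemma}
\begin{proof}
Every node of a deterministic tree is reached by some input, so the condition is
necessary. For sufficiency, take two entries of one list of $T$. They are
distinct terms. If both are data values, the condition keeps them apart.
Otherwise let $y$ be the variable among them that is bound last, and let $t$ be
the other term. Then $t$ is in the list whose else-branch binds $y$. If it were
not, we could follow the branch in $T$ with fresh values for all other variables
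and the value of $t$ for $y$, and reach a repetition. So the else-guard keeps $y$
and $t$ apart in $\eta(T)$ as well. \qed
\end{proof}

Define trees $M_j(u)$ of depth $j$ with root sign $\Lang(u)$ as follows. For the
action $\alpha$, the root of $M_{j+1}(u)$ lists $E_j(u,\alpha)$. The subtree of $d$
is $M_j(u\alpha(d))$. The else-subtree is $M_j(u\alpha(f))$ with the fresh value
$f$ turned into the bound variable. The choice of $f$ is immaterial.

\begin{lemma}\label{lem:least}
For all $j$ and $u$:
\begin{enumerate}
\item[(a)] $M_j(u)$ fits $u$.
\item[(b)] If a tree $T$ of depth $j$ fits $u$ and $\eta(T)$ is deterministic, then
$\eta(M_j(u))$ is deterministic and gives the same signs as $\eta(T)$.
\item[(c)] For fresh $f$ and any $d$, we have $d\notin E_j(u,\alpha)$ iff
$M_j(u\alpha(f))[f\mapsto d]$ fits $u\alpha(d)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Claims (a) and (b) are trivial for $j=0$. Assume them for $j$ and all words. We
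prove (c) for $j$, and then (a) and (b) for $j+1$. Write $E=E_j(u,\alpha)$ and
$M=M_j(u\alpha(f))$, with $f$ chosen outside the tree $T$ under consideration.

\emph{Claim (c).} If $d\notin E$, some fitting tree $T$ of depth $j+1$ does not
list $d$. Its successor $T_f$ on $\alpha(f)$ fits $u\alpha(f)$, and its successor on
$\alpha(d)$ is $T_f[f\mapsto d]$. By (b), $M[f\mapsto d]$ fits $u\alpha(d)$.
Conversely, suppose that $M[f\mapsto d]$ fits. List each
$e\in\Vals(u)\setminus\{d\}$ for $\alpha$, with subtree $M_j(u\alpha(e))$, and take
the else-subtree from $M$. For the other actions list all of $\Vals(u)$. This tree
fits $u$, so $d\notin E$.

\emph{Claim (a).} The successors of $M_{j+1}(u)$ fit by (a) for listed values, and
by (c) for all others.

\emph{Claim (b).} Let $P\supseteq E$ be the root list of $T$ for $\alpha$, and let
$T_d$ be the successor on $\alpha(d)$. The map $\eta$ is injective on $P$, hence on
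$E$. It remains to compare the successors of $\eta(T)$ and $\eta(M_{j+1}(u))$ on
each $\alpha(e)$. Let $\eta_e$ be $\eta$ changed to send $f$ to $e$.
\begin{enumerate}
\item If $e=\eta(d)$ with $d\in E$, the successors are $\eta(T_d)$ and
$\eta(M_j(u\alpha(d)))$, and (b) for $j$ applies.
\item If $e\notin\eta(P)$, they are $\eta_e(T_f)$ and $\eta_e(M)$, and (b) for $j$
applies.
\item If $e=\eta(d)$ with $d\in P\setminus E$, they are $\eta(T_d)$ and
$\eta_e(M)=\eta(M[f\mapsto d])$. We check by Lemma~\ref{lem:meet} that $\eta_e(M)$
is deterministic. Two values of $u$ that meet in $M$ are kept apart by $\eta$, by
case~2 for some value outside $\eta(P)$. If $f$ meets $d'$ in $M$, then
$M[f\mapsto d']$ is not deterministic, so $d'\in E$ by (c). Then $d'$ and $d$ are
distinct members of $P$, and $\eta(d')\ne e$.

Both $T_d$ and, by (c), $M[f\mapsto d]$ fit $u\alpha(d)$. By (b) for $j$, both their
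images under $\eta$ give the same signs as $\eta(M_j(u\alpha(d)))$. \qed
\end{enumerate}
\end{proof}

Part (c) computes $M_{j+1}(u)$ from the leaves upwards, and with it the sets
$E_j(u,\alpha)$. If $|u|+j+1\le s$, where $s\ge2$, each position of a suffix has at
most $|\Sigma|s$ choices up to renaming. A tree query then takes at most
$2(|\Sigma|s)^{j+1}$ MQs, and time polynomial in this bound.

Next we pass from reduced words to all words. Consider a path of an automaton from
its initial location. Its \emph{generic word} $g$ takes a fresh value on each
else-transition and the value of the tested register on each equality transition.
The path is \emph{faithful} if, after each prefix $u$ of $g$ including $g$, the
sign is $\Lang(u)$ and the list for each $\alpha$ holds exactly the values
$E(u,\alpha)$, each once.

\begin{lemma}\label{lem:faithful}
A run along a faithful path is not an overlap and gives its word the correct sign.
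An automaton whose paths are all faithful is an RA for $\Lang$.
\end{lemma}
\begin{proof}
The generic word $g$ is reduced. Follow it in $M_{|g|+h+1}(\epsilon)$. The node
reached by a prefix $u$ has the lists $E_{|g|+h-|u|}(u,\alpha)=E(u,\alpha)$. Read
each register along the path as the variable bound at the step where its content
was first stored. Then the path and this branch of the tree have the same signs
and lists. So any word that follows the path follows the branch, and the tree is
deterministic and correct by Lemma~\ref{lem:least}(a). \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We use four lemmas. The first identifies the smallest copy-free RA, the second
bounds the table, the third finds overlaps, and the fourth shows that each
analysis makes progress.

\begin{lemma}\label{lem:canon}
There is a copy-free RA $\mathcal C$ for $\Lang$ with one location for each
$\simeq$-class of reduced words $u$, having $|\mem(u)|$ registers and lists of
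length $|E(u,\alpha)|$. No copy-free RA for $\Lang$ has fewer locations,
transitions or registers.
\end{lemma}
\begin{proof}
Choose a reduced representative of each class, with $\epsilon$ for its own class.
Location $u$ has sign $\Lang(u)$, registers named by $\mem(u)$, and lists
$E(u,\alpha)$. For each $d\in E(u,\alpha)$, and for one fresh $d$, take the
representative $u'$ and a permutation $\sigma$ with $u'\simeq_\sigma u\alpha(d)$.
The corresponding transition goes to $u'$. It assigns to register $x$ the register
$\sigma(x)$, or $p$ if $\sigma(x)$ is the fresh value.

By induction, a generic word $g$ that ends in $u$ leaves the value $\tau(x)$ in
each register $x$, for some $\tau$ with $u\simeq_\tau g$. In the inductive step,
change $\tau$ outside $\mem(u)$, if necessary, so that $\tau(d)$ is the next value
read. Then $u'\simeq_{\tau\sigma}g\alpha(\tau(d))$. All paths are therefore faithful
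by Lemma~\ref{lem:basic}(a), and Lemma~\ref{lem:faithful} applies.

Now take any copy-free RA for $\Lang$. By Lemma~\ref{lem:basic}(b), a reduced word
$u$ is a generic word of its path, so it leaves distinct values in all registers.
Two reduced words that reach the same location are thus related by $\simeq$. The
registers after $u$ contain $\mem(u)$, and the lists contain $E(u,\alpha)$. \qed
\end{proof}

\begin{lemma}\label{lem:inv}
\begin{enumerate}
\item[(a)] Every data value in an outcome on $u$ lies in $\mem(u)$. If
$u\cong u'$, then $u$ and $u'$ have the same row.
\item[(b)] A copy-free RA for $\Lang$ whose lists are sorted by last occurrence
after every word has at least $\hat n$ locations.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}(a), $u\simeq_\sigma u'$ implies that $\sigma$ maps rivals
to rivals, so $\cong$ is an equivalence.

(a) The first claim holds because $\mem(u\cdot\rho)$ contains only values of
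$\mem(u)$ and fresh values introduced by $\rho$. Let $u\cong_\sigma u'$. The members
of $E_j(u,\alpha)$ are rivals, so $\sigma$ maps each sorted list of $u$ to that of
$u'$. Moreover $u\alpha(d)\cong_\sigma u'\alpha(\sigma(d))$ for every $d$. Indeed,
two rivals in $u\alpha(d)$ other than $d$ are rivals in $u$ and keep their order,
while $d$ and $\sigma(d)$ occur last. Given an experiment, change $\sigma$ outside
$\mem(u)$ so that it matches the fresh values used after $u$ with those used after
$u'$. By induction on the moves, $\sigma$ maps one outcome to the other. The
restriction of $\sigma$ to $\mem(u)$ is the same for all experiments, so the rows
agree.

(b) Let reduced words $u,u'$ reach the same location. As in
Lemma~\ref{lem:canon}, some $\sigma$ maps one state to the other, and
$u\simeq_\sigma u'$. Let $v$ witness that $d,e$ are rivals in $u$. The positions of
$d,e$ in a list after $uv$ are those of $\sigma(d),\sigma(e)$ after $u'\sigma(v)$.
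Since $v$ contains neither value, $\sigma$ preserves their order. \qed
\end{proof}

\begin{lemma}\label{lem:overlap}
For a copy-free automaton with at most $\hat n$ locations and $r$ registers per
location, one can decide in polynomial time whether it has an overlap, and if so
find one of length at most $\hat n(r^2+1)$.
\end{lemma}
\begin{proof}
Consider triples $(l,x,y)$, where $x,y$ are distinct registers of $l$, in either
order. Mark a triple if an else-transition from a reachable location to $l$
assigns $p$ to $x$, and to $y$ a register outside its list. Also mark it if a
transition from $l'$ to $l$ assigns $x'$ to $x$ and $y'$ to $y$, and $(l',x',y')$ is
marked. Assignments are injective, so induction on runs shows that a triple is
marked whenever $x$ and $y$ can hold the same value.

Conversely, take a shortest derivation of a mark. Reach its first transition by the
generic word of a shortest path. All registers then differ, so the value of the
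unlisted register enables this else-transition. Every later transition is enabled
by some input. This gives a run of the stated length after which $x$ and $y$
agree. It remains to look for a marked pair within one list. \qed
\end{proof}

\begin{lemma}\label{lem:progress}
The case New Horizon occurs only if $j<h$. After the case New Location, the set
$S$ grows.
\end{lemma}
\begin{proof}
Moves take reduced words to reduced words. If $j\ge h$ and all predictions along
$\rho$ agree with the outcomes, then $\rho$ is faithful, with generic word
$\epsilon\cdot\rho$. By Lemma~\ref{lem:faithful}, the analyzed run would be neither
an overlap nor wrong.

In the other case let $u=u_i\cdot a_{i+1}$. Before the new experiment is added, $u$
has the row of $u_{i+1}$ and of no other short prefix. Suppose the two rows still
agree afterwards. As $i+1$ is good, the new outcome on $u_{i+1}$ is what
$\mathcal H$ reports along $\rho_{i+1}$ from
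$\langle u_{i+1},\val(u_{i+1})\rangle$. So the new outcome on $u$ is what it reports
from $\langle u_{i+1},\val(u)\rangle$. By~\eqref{eq:step}, both $\out(u_i,\rho_i,j)$
and $\pred(u_i,\rho_i)$ arise from this report by shifting the placeholders and
writing $p_1$ for the fresh value of $a_{i+1}$, if there is one. Then $i$ is good, a
contradiction. Hence $u$ has a new row, and location closedness applies. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The short prefixes are reduced and have distinct rows. By Lemma~\ref{lem:inv}(a),
$|S|\le\hat n$ and $|\val(u)|\le r$. Each use of register closedness lengthens
$\val(u)$ for some $u\in S$, so there are at most $\hat nr$ such uses. By
Lemma~\ref{lem:progress}, there are at most $h$ analyses of the first kind and
$\hat n-1$ of the second. The algorithm thus stops after at most $\hat n+h$ rounds,
each with at most one EQ, and its last hypothesis is an RA for $\Lang$.

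Since $S$ is prefix-closed, short prefixes and extensions have length at most
$\hat n$. Analyzed runs have length at most $\max(m,\hat n(r^2+1))$, and register
closedness adds at most $\hat nr$ moves to an experiment. Every tested word
therefore has length at most $s$. There are at most $\hat n+h+\hat nr\le s$
experiments and $1+\hat n|\Sigma|(r+1)\le|\Sigma|s$ words in the table. Each of the
at most $s$ analyses needs at most $2s$ outcomes. This makes at most
$3|\Sigma|s^2$ outcomes. Each takes at most $s$ tree queries of at most
$2(|\Sigma|s)^{h+1}$ MQs, which gives the bound on MQs. All other work is polynomial
in this bound. This proves (i).

Part (ii) follows from Lemma~\ref{lem:canon}. If $\hat n=n$, then $\cong$ and
$\simeq$ agree on reduced words, so the short prefixes lie in different
$\simeq$-classes. As $\val(u)$ lies in $\mem(u)$ and $E_j\subseteq E$, the last
hypothesis is already no larger than $\mathcal C$ in any of the three measures.
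\qed
\end{proof}

\section{Proofs of the Remaining Results}

\begin{proof}[of Proposition~\ref{prop:gap}]
Consider a system with $k$ cells. The first symbol writes its value to all cells.
After that, $\mathsf{load}(d)$ writes $d$ to cell~1, $\mathsf{swap}$ exchanges cells
1 and~2, $\mathsf{rotate}$ shifts the cells cyclically, $\mathsf{copy}$ copies cell~2
to cell~1, and $\mathsf{test}$ changes nothing. A word is accepted iff it has length
at least two and ends in $\mathsf{test}(d)$ with $d$ in cell~1. An RA needs only an
initial, an accepting and a rejecting location.

Every partition of the cells is their equality pattern after some word with
pairwise distinct values. Words with different patterns are not related by
$\simeq$, since rotating and testing reveals each cell. The hypotheses of \SLeq{}
have injective assignments~\cite[Definition~3]{FJST26}. On these words they take
only else-transitions and end with distinct values in all registers. If a correct
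hypothesis took two of the words to the same location, they would be related by
$\simeq$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:obs}]
Define the views of a word $u$ like those of a location, with $u\alpha(f)$ for fresh
$f$ as else-target and the words $u\alpha(d)$ as targets. In every reachable state
of an RA for $\Lang$, each transition is enabled by some value. So the views of $u$
are those of the location it reaches. In the same way, the $c$-view of $u$ is
determined by the shape and signs of any fitting tree of depth $c$.

In the RA that witnesses observability, $d$ is listed after $u$ exactly if
$u\alpha(d)$ and $u\alpha(f)$ have different $c$-views. Such a $d$ lies in
$E_c(u,\alpha)$, since a tree that does not list $d$ has successors of the same
shape and signs on $d$ and on an unlisted fresh value. With
Lemma~\ref{lem:basic}(b), these values form exactly
$E_c(u,\alpha)=E(u,\alpha)$. They lead to pairwise different views. In particular
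$h\le c$.

(i) Order views by a canonical string encoding. They are computed from the same
tree query as $E_c$, and they are invariant under $\simeq$. So
Lemma~\ref{lem:inv}(a) holds with $\simeq$ in place of $\cong$. The proof of
Theorem~\ref{thm:main} uses the order of lists nowhere else.

(ii) From now on, moves have horizon $c$ and use the order of views. A \emph{route}
is a sequence $\pi$ of moves for which $u_\pi=\epsilon\cdot\pi$ is defined. Put
$\pi\equiv\pi'$ if, for every $\rho$, the outcomes $\out(u_\pi,\rho,c)$ and
$\out(u_{\pi'},\rho,c)$ agree once all data values are replaced by one symbol $*$.
Placeholders are kept. If $\pi\equiv\pi'$ and $\pi a$ is a route, then so is
$\pi'a$, and $\pi a\equiv\pi'a$.

Take any RA for $\Lang$. A fresh move follows the else-transition. The move
$(\alpha,c,i)$ follows the transition whose target has the $i$th smallest view among
those that differ from the view of the else-target. This transition is unique,
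because distinct transitions are enabled by distinct values and only one value leads
to that view. The starting location and $\rho$ therefore determine whether $\rho$ is
defined, the transitions it follows, and the registers that hold the sorted
essential values at its end. Tracing such a register back through the assignments
leads to a fresh move of $\rho$ or to a register of the starting location. Hence
routes that reach the same location are equivalent. Every RA for $\Lang$ thus has at
least as many locations as $\equiv$ has classes.

We now build an RA whose locations are these classes. A \emph{probe} is a sequence
$\theta$ of moves ending in a move that is not fresh. If $\pi\theta$ is a route, let
$v_\theta(\pi)$ be the last value of $u_{\pi\theta}$. Call $\theta$ \emph{old} for a
class $K$ if, for $\pi\in K$, the value $v_\theta(\pi)$ is defined and lies in
$\Vals(u_\pi)$. By the definition of $\equiv$, this does not depend on $\pi$. The
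registers of $K$ are the functions $v_\theta:K\to\mathbb N$ for old $\theta$. Tracing
back in $\mathcal C$ shows that each of them is determined by one register in each
location that $K$ reaches. So there are at most $r^n$ of them. The initial class,
that of the empty route, has none.

The sign of $K$ is $\Lang(u_\pi)$, and its list for $\alpha$ consists of the registers
of the probes $(\alpha,c,i)$. The move $a$ leads to the class of $\pi a$. It assigns
$v_{a\theta}$ to $v_\theta$ if $a\theta$ is old for $K$. Otherwise $a$ is fresh and
$v_\theta(\pi a)$ is the value it introduces, and we assign $p$. Since
$v_{a\theta}(\pi)=v_\theta(\pi a)$, this depends only on the function $v_\theta$. By
induction, register $v_\theta$ holds $v_\theta(\pi)$ after $u_\pi$. All paths are thus
faithful, and Lemma~\ref{lem:faithful} shows that this is an RA for $\Lang$.

The least number of locations is therefore attained by an RA with at most $n$
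locations and $r^n$ registers in each. The RA learned in (i) reveals $n$ and $r$, and
exhaustive search finds such an RA. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Let $b=c+1$ and $\Sigma=\{0,1\}$. A \emph{complete} word has three phases. The first
has $bq$ symbols, whose values fill $b$ rings with cells indexed by $\mathbb Z_q$. The
second has $2q$ symbols, whose actions spell $x,y\in\{0,1\}^q$. The third has $b$
symbols. For $\mathbf a=(a_1,\dots,a_b)\in(\mathbb Z_q^{\,q})^b$, the language
$\Lang_{\mathbf a}$ accepts
\begin{itemize}
\item the words of length at most $bq$ with pairwise distinct values, and
\item the complete words with distinct values in the first phase in which, for each
$i$, the $i$th value of the third phase is that of cell $a_i\cdot(x-y)$ of ring $i$.
\end{itemize}
A copy-free RA uses one location per position and a sink, which makes $(b+2)(q+1)$
locations, and at most $bq$ registers. In the first phase it compares each value with
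all earlier ones. In the second it rotates the rings, and in the third it makes one
comparison per step. Its lists are sorted, so Lemma~\ref{lem:inv}(b) bounds $\hat n$.

To make this RA observable, we must separate the equality transitions of the first
phase, which all lead to the sink. We do not need this for the lookahead: each
equality transition and its else-transition differ in whether an accepting location
is reachable within $c$ steps, so $h\le c$, as in the proof of
Theorem~\ref{thm:obs}. We make no such modification. In this theorem, and only here,
``$c$-observable'' is to be read in this weaker sense, that each equality transition
has a different $c$-view from its else-transition. The lower bound thus concerns
languages of lookahead at most $c$ and matches Theorem~\ref{thm:main}. We do not
claim it for the smaller class of Theorem~\ref{thm:obs}.

Define $\Lang_*$ like $\Lang_{\mathbf a}$, but require $x=y$ and use cell $0$ of each
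ring. The two languages can differ only on a complete word with distinct values in
the first phase and $x\ne y$, which $\Lang_*$ rejects. For uniformly random
$\mathbf a$, the numbers $a_i\cdot(x-y)$ are then independent and uniform. So on any
word, $\Lang_{\mathbf a}$ differs from $\Lang_*$ with probability at most $q^{-b}$.

We claim that every permitted hypothesis differs from $\Lang_*$ on a complete word.
Suppose not. Fix pairwise distinct values for the first two phases, the action $0$
outside the second phase, and the values of the cells $0$ for the third. Call the
resulting word $z(x,y)$. The hypothesis accepts $z(x,x)$. It takes only equality
transitions in the third phase, since otherwise the generic word of its path would be
accepted with a fresh value there. Trace the $b$ tested registers back to the point
between $x$ and $y$. They hold values of the first phase, so this gives $b$ registers
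at that point. Record these registers and the location.

There are fewer than $2^q$ records, so two strings $x\ne x'$ share one. On $z(x',x)$
the hypothesis reaches the recorded location with the same values in the recorded
registers. It then follows the same transitions as on $z(x,x)$ and accepts, although
$\Lang_*$ rejects. This proves the claim.

The teacher answers MQs according to $\Lang_*$, and each EQ with a complete word on
which the hypothesis differs from $\Lang_*$. After fewer than $q^b$ queries, the union
bound leaves an $\mathbf a$ for which all these answers are valid, and none of them
was \emph{yes}. \qed
\end{proof}

\end{document}
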